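# Analysis of Hash Tries with Exact Equality Tests and Sublogarithmic Expected Amortized Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

The shape of a hash trie depends only on the keys it holds. Sharing equal subtries, known as hash-consing, therefore gives persistent sets whose equality can be tested in $O(1)$ time without error. An update costs $O(\log n)$, and to our knowledge no error-free method with a smaller bound was known.

Cache-tries [1] speed up ordinary hash tries by exploiting the fact that only a few levels matter. We prove a statement of this kind for hash-consing. Under independent random hash codes, an average update has fewer than $2.45$ expected levels at which it neither repeats an earlier change nor creates a subtrie never seen before. This yields a sequential word-RAM data structure with exact $O(1)$ equality tests and $O(\sqrt{\log n}\,\log\log n)$ expected amortized update time, where $n$ is the largest set size. If the updates are known in advance, $2^{O(\sqrt{\log\log n})}$ expected time per update suffices.

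---

**Problem.** Let $S_0=\emptyset$. Update number $t$ specifies an earlier version $p(t)<t$ and a key $x_t$. It creates
$$S_t=S_{p(t)}\,\triangle\,\{x_t\}$$
and must return the *name* $\min\{r:S_r=S_t\}$. Old versions remain usable, and two versions are equal exactly when their names are. An insertion or removal is a membership query followed by at most one update.

We write $m$ for the number of updates and $n=\max(4,\max_t|S_t|)$. The machine is a randomized word RAM with $\Omega(\log m)$-bit words, and a key occupies $O(1)$ words. Answers must always be correct. Expectations are over the algorithm's coins, for a fixed operation sequence. Since the answers do not depend on the coins, this also covers clients that choose operations from earlier answers.

**Theorem 1 (Online).** *Updates and membership queries can be performed in $O(\sqrt{\log n}\,\log\log n)$ expected amortized time, and equality tests in $O(1)$ worst-case time. The expected space is $O(m\sqrt{\log n})$ words.*

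**Theorem 2 (Offline).** *If all $m$ updates are given in advance, all names can be computed in expected time $m\cdot 2^{O(\sqrt{\log\log n})}$.*

Both algorithms are sequential and retain all versions. We do not claim that either bound is optimal.

**Earlier work.** Wegman and Carter [2] test set equality with constant-time updates, but their test can report unequal sets as equal. The closest error-free method is that of Pugh and Teitelbaum [3], who hash-cons binary hash tries in $O(\log n)$ expected time per update. Sundar and Tarjan [4], Yellin [5], Mehlhorn, Sundar and Uhrig [6], and Lam and Lee [7] give other error-free methods, some deterministic, all with at least logarithmic update bounds. For strings with splitting and concatenation, logarithmic time is necessary [8].

The idea of locating the few levels that matter and caching selected levels comes from [1]. Our two main tables are the unique table and computed table of BDD packages [9]. The analysis combines an edge count familiar from the Sauer–Shelah lemma and Haussler's packing bound [10] with the Margulis–Russo formula [11]. Lemma A.5 uses buffer trees [12], word packing as in [13], and shared delayed work as in [14].

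**The data structure.** Assume for now that $n$ is known. Logarithms are binary. Let $K=\max(1,\lfloor\sqrt{\log n}/5\rfloor)$, and let $H$ be the least multiple of $K$ with $H\ge\log n$. When a key $x$ is first seen, it receives an independent uniform hash code $h(x)\in\{0,1\}^H$, which we store. The tables of Figure 1 and the table of codes are hash tables that compare keys exactly. They cost $O(1)$ expected amortized time per access.

For a bit string $\sigma$ with $|\sigma|\le H$, the *subtrie* $S|\sigma$ is the set of keys in $S$ whose codes begin with $\sigma$. Its *depth* is $|\sigma|$, and its *halves* are $S|\sigma0$ and $S|\sigma1$. We name subtries as we name versions:
$$N(u,\sigma)=\min\{r:S_r|\sigma=S_u|\sigma\}.$$
Thus $N(u,\sigma)\le u$, and the empty subtrie has name $0$.

Update $t$ *passes* $\sigma$ if $\sigma$ is a prefix of $h(x_t)$. Its *two subtries* at $\sigma$ are then $S_{p(t)}|\sigma$ and $S_t|\sigma$. At depth $|\sigma|$, the update is

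- **new** if $N(t,\sigma)=t$;
- a **repeat** if an earlier update has the same key and the same two subtries at $\sigma$, in either order;
- a **merge** otherwise.

An update that is new at some depth is new at all smaller depths. A repeat is a repeat at all larger depths. If $N(u,\sigma)=r>0$, then $r$ passes $\sigma$ and is new there.

Depths divisible by $K$ are *cached*. For a prefix $\sigma$ of cached depth $d<H$, the *layer at $\sigma$* consists of the depths $d,\dots,d+K-1$ below $\sigma$. A *digit* is a $K$-bit string, and `digit(x, σ)` is the digit following $\sigma$ in $h(x)$.

The algorithm descends through the cached depths and stops at its first repeat. On the way back up, it postpones the work in every layer below which it is already new. It visits the remaining layers one depth at a time.

```
EDGE[σ, a, x]    name at σ of (subtrie a) △ {x}
NODE[σ, a0, a1]  name at σ of the subtrie with halves named a0, a1
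NAME[r, d]       N(r, first d bits of h(x_r))
DEFERRED[σ, r]   N(p(r), σ), while the work of r in this layer is postponed
DESC[σ, a]       descriptor of subtrie a, for σ of cached depth < H
```
**Figure 1.** Tables

```
def update(u, x) =                 // t and x are global below
  name[t] = toggle(ε, name[u])     // name[0] = 0

def toggle(σ, a) =
  if (EDGE has (σ, a, x)) return EDGE[σ, a, x]
  if (|σ| == H) b = leaf(σ, a)
  else
    c = digit(x, σ)
    b' = toggle(σc, DESC[σ, a].child[c])
    if (b' == t) { b = t; DEFERRED[σ, t] = a }
    else b = climb(σ, a, c, b')
    if (b == t) DESC[σ, t] = extend(DESC[σ, a], c, b')
  EDGE[σ, a, x] = b; EDGE[σ, b, x] = a
  return b
```
**Figure 2.** Update Operation

```
def climb(σ, a, c, b') =
  (a[0..K], z[1..K]) = path(σ, a, c)
  expand(σ, max(a[K], b'))                                // (1)
  b[K] = b'
  for (e = K-1 down to 0)
    τ = σ c[1..e]
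    pair = halves(c[e+1], b[e+1], z[e+1])
    if (b[e+1] == t) b[e] = t
    else if (EDGE has (τ, a[e], x)) b[e] = EDGE[τ, a[e], x]
    else if (pair == (0, 0)) b[e] = 0
    else
      expand(σ, max(b[e+1], z[e+1]))                      // (2)
      b[e] = if (NODE has (τ, pair)) NODE[τ, pair] else t
    record(t, τ, a[e], b[e], pair)
  return b[0]

def expand(σ, r) =
  if (DEFERRED has (σ, r))
    c = digit(x_r, σ)
    (a[0..K], z[1..K]) = path(σ, DEFERRED[σ, r], c)
    for (e = 0 to K-1)
      record(r, σ c[1..e], a[e], r, halves(c[e+1], r, z[e+1]))
    remove (σ, r) from DEFERRED

def record(r, τ, a, b, pair) =
  EDGE[τ, a, x_r] = b; EDGE[τ, b, x_r] = a
  NODE[τ, pair] = b; NAME[r, |τ|] = b

def halves(bit, own, other) =
  if (bit == 0) (own, other) else (other, own)
```
**Figure 3.** Climbing and Expansion

Three helpers remain to be described.

*Leaves.* Each subtrie of depth $H$ is stored as a sorted list of keys. The lists at $\sigma$ are indexed by a trie with hashed edges, in which the empty list has name $0$. The call `leaf(σ, a)` toggles $x$ in a copy of list $a$. It returns the name stored for the result, or stores and returns $t$ if there is none.

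*Descriptors.* At a prefix $\sigma$ of cached depth below $H$, the *history* of name $0$ is empty. The history of a name $r>0$ is the history of $N(p(r),\sigma)$ followed by $r$. The descriptor of a name $a$ has three persistent parts:

- an array `child`, mapping each digit $c$ to $N(a,\sigma c)$;
- an array `stamp`, mapping $c$ to the last update in the history with digit $c$, if any;
- the list of digits of the updates in the history.

Name $0$ has one shared default descriptor. The call `extend(D, c, b')` creates a version of $D$ with `child[c]` set to $b'$, `stamp[c]` set to $t$, and $c$ appended to the list.

*Paths.* A string $y$ is *near* a digit $c$ if it is a nonempty prefix of $c$, or such a prefix with its last bit flipped. There are $2K$ such strings. The call `path(σ, a, c)` computes a value for each of them:

1. If $|y|=K$, the value is `child[y]`.
2. Otherwise, find the last digit $c'$ in the list that begins with $y$. If there is none, the value is $0$.
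3. If there is one, let $s$ be `stamp[c']`. The value is `NAME[s, |σ|+|y|]` if that entry exists, and $s$ if it does not.

The call returns the values of the prefixes as `a[1..K]` and those of the flipped prefixes as `z[1..K]`. It sets `a[0]` to $a$.

## A Complexity Analysis

We first bound the number of merges, and deduce that few layers are climbed. We then implement descriptors so that a postponed layer is cheap. The running time follows from these bounds and two facts about the tables, proved in Section B.

**Theorem A.1 (Merge Bound).** *For every sequence of $m$ updates and every $H$, under independent uniform hash codes, the expected number of pairs $(t,d)$ such that update $t$ is a merge at depth $d$ is at most*
$$\Big(1+\frac1{\ln2}\Big)m<2.45\,m.$$

*Proof.* Let $X$ be the set of keys in the sequence. We extend the classification from prefixes to arbitrary sets $A\subseteq X$ containing $x_t$. Call $t$ *new on $A$* if $S_t\cap A\ne S_r\cap A$ for all $r<t$. Call it a *repeat on $A$* if some update $r<t$ has $x_r=x_t$ and $(S_r\triangle S_t)\cap A\subseteq\{x_t\}$. A new update is not a repeat. Both "new" and "not a repeat" are preserved when $A$ grows.

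Let $A_q$ contain each key independently with probability $q$. Define
$$\alpha(q)=\sum_t\Pr[t\text{ is not a repeat on }A_q\cup\{x_t\}],$$
$$\beta(q)=\sum_t\Pr[t\text{ is new on }A_q\cup\{x_t\}].$$
These are nondecreasing polynomials on $[0,1]$, with $0\le\beta\le\alpha\le m$.

Put $q_d=2^{-d}$. The set of keys sharing $d$ leading code bits with $x_t$ is distributed as $A_{q_d}\cup\{x_t\}$. Hence the expected number of merges at depth $d$ is $\alpha(q_d)-\beta(q_d)$.

Let $V(A)$ be the number of distinct sets among $S_0\cap A,\dots,S_m\cap A$. Update $t$ contributes a further set exactly when $x_t\in A$ and $t$ is new on $A$. Therefore
$$E[V(A_q)]=1+q\,\beta(q).\tag{A1}$$

For $x\in A$, the difference $V(A)-V(A\setminus\{x\})$ counts the pairs of these sets that differ only in $x$. Every update with key $x$ gives such a pair. Updates that are not repeats on $A$ give distinct pairs.

Now give each key its own inclusion probability. The expectation of $V$ is affine in each of these probabilities, so the chain rule gives
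$$\frac{d}{dq}E[V(A_q)]=\sum_{x\in X}E\big[V(A_q\cup\{x\})-V(A_q\setminus\{x\})\big]\ \ge\ \alpha(q).\tag{A2}$$
By (A1) and (A2), $\alpha(q)-\beta(q)\le q\beta'(q)$. Thus
$$\int_0^1\frac{\alpha(q)-\beta(q)}{q}\,dq\le\beta(1)-\beta(0)\le m.\tag{A3}$$

For $q\in[q_{d+1},q_d]$, monotonicity gives $\alpha(q_{d+1})-\beta(q_d)\le\alpha(q)-\beta(q)$. This interval has measure $\ln 2$ under $dq/q$. Consequently
$$\alpha(q_d)-\beta(q_d)\le\alpha(q_d)-\alpha(q_{d+1})+\frac1{\ln2}\int_{q_{d+1}}^{q_d}\frac{\alpha(q)-\beta(q)}q\,dq.$$
Sum over $d$. The differences of $\alpha$ telescope to at most $m$. By (A3), the integrals sum to at most $m$. ∎

**Definition A.2.** An update *climbs* the layer beginning at cached depth $d<H$ if it is not a repeat at depth $d$ and is not new at depth $d+K$.

**Corollary A.3 (Climb Bound).** *For any $K$ dividing $H$, the expected total number of climbs is less than $3.5\,m$.*

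*Proof.* Suppose an update climbs the layers beginning at $d$ and at $d'>d$. It is not a repeat at $d'$, so it is not a repeat at $d+K\le d'$. It is also not new at $d+K$, so it is a merge there. Every climb of an update except its deepest thus accounts for a distinct merge. Apply Theorem A.1. ∎

We turn to the descriptors.

**Lemma A.4 (Persistent Arrays).** *For $B\ge4$, versions of an array of length at most $B$ can be read and extended by single-entry writes in $O(\log\log B)$ expected amortized time. Initialization takes $O(B\log\log B)$ expected time, and the space is $O(B)$ plus $O(1)$ words per write.*

*Proof.* Dietz [15] gives fully persistent arrays that, for at most $M$ entries and $M$ writes, take $O(M)$ space and $O(\log\log M)$ expected amortized time per operation.

Divide the version tree into edge-disjoint subtrees of at most $3B$ edges. Keep each in its own instance of Dietz's structure, loading its root array by at most $B$ writes. Each version points to an instance that holds it.

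When a subtree reaches $3B$ edges, split it at a centroid into two subtrees of at most $2B$ edges each, and rebuild both. This costs $O(B\log\log B)$. We charge it to the at least $B$ writes that the subtree received since it was built. ∎

**Lemma A.5 (Digit Lists).** *After $O(\sqrt n)$ preprocessing, persistent lists of digits support the following operations.*

1. *Append a digit to any list, in $O(1)$ amortized time and space.*
2. *Given a list and a digit $c$, find for every $y$ near $c$ the last digit that begins with $y$, in $O(K)$ total time.*

*Proof.* A sequence of $2K$ digits fits in $O(1)$ words. Each packed operation used below is a function of at most $3K^2+O(K)$ bits. All of them can be tabulated in $O(\sqrt n)$ time, after which each takes constant time.

*Buffer tries.* A buffer trie is an immutable binary trie of depth $K$, whose missing nodes are treated as empty. A node $y$ stores the last digit it has received. If $|y|<K$, it also stores a buffer of $0$ or $K$ digits, oldest first.

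To *push* a batch of $K$ digits into $y$, first update its last digit. If $|y|=K$, stop. Otherwise append the batch to the buffer. If the buffer now holds $2K$ digits, at least $K$ of them begin with the same child of $y$. Remove the oldest $K$ of those and push them into that child. A push into the root copies one path, and so takes $O(K)$ time and space.

Digits move from a node to each child in first-in, first-out order. Induction on $|y|$ therefore gives the following property.

(∗) The digits beginning with $y$ that were pushed into the root are, from oldest to newest: those received by $y$, then those in its parent's buffer, then those in its grandparent's buffer, and so on up to the root.

*Appending.* A list consists of a pointer to a record and an *open batch* of fewer than $K$ digits. The record holds a buffer trie and a *pending batch* of $K$ digits. The initial record has an empty trie and no pending batch.

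An append adds to a copy of the open batch and shares the record. If the batch becomes full, we need the trie obtained by pushing the record's pending batch, if it has one. We compute this trie on first demand and save it in the record. We then form a new record from this trie and the full batch.

Each record causes at most one push. Charge it to the $K$ appends that first filled an open batch over that record. Every append acts over just one record, so it is charged at most once.

*Querying.* Keep a packed vector with one entry, initially blank, for each $y$ near $c$. One table lookup processes a batch or buffer: it fills each blank entry $y$ with the last digit there that begins with $y$, if there is one.

Process the open batch and then the pending batch. Next, for $e=0,\dots,K-1$, process the buffer of node $c[1..e]$. After that buffer, fill any still blank entries of the node's two children with the last digits those children received.

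The proper ancestors of a string near $c$ are all prefixes of $c$. By (∗), each entry therefore sees all its candidates from newest to oldest. ∎

It follows that `extend` takes $O(\log\log n)$ expected amortized time. A call to `path` makes one list query and $O(K)$ array and table accesses, so it takes $O(K\log\log n)$.

*Proof of Theorem 1.* The returned names are correct by Theorem B.2, so an equality test compares two integers.

An update makes $O(H/K)$ calls to `toggle`. Excluding `climb` and `leaf`, each costs $O(\log\log n)$. A call to `leaf` takes expected time linear in one plus the size of its list. The expected size is at most $1+n2^{-H}\le2$.

By Lemma B.4, `climb` is called exactly for the climbs of Definition A.2. Each call costs $O(K\log\log n)$ excluding its expansions, and each expansion costs the same.

Line (1) runs once per climb. By Lemma B.6, line (2) never runs at a depth where the update is a repeat. It also never runs when the update is new at the next larger depth. It therefore runs only at merges and at the largest depth where the update is new.

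By Theorem A.1 and Corollary A.3, the expected number of climbs and expansions is $O(m)$. The expected time for all updates is thus
$$O\big(m\,(H/K+K)\log\log n\big)=O\big(m\sqrt{\log n}\,\log\log n\big).$$
The same count, without the factor $\log\log n$, bounds the space. A membership query follows $H/K$ `child` entries and scans one leaf list.

Finally, suppose $n$ is unknown. Start with the bound $4$ and track set sizes using membership queries. Whenever a set would exceed the bound, square the bound and replay all updates with fresh hash codes. The names do not change. The final bound is at most $n^2$, the costs of the replays form a geometric series, and all preprocessing takes $O(n)=O(m)$ time. ∎

## B Correctness Proofs

We state the invariants and the safety property first, and then prove the lemmas it needs. Nothing in this section depends on the hash codes being random.

**Definition B.1 (Validity).** A state is *valid* if the following hold.

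**INV1.** Every table entry has the meaning given in Figure 1. An entry `EDGE[σ, a, x]` is written only for an update with key $x$, one of whose two subtries at $\sigma$ has name $a$. An entry `DEFERRED[σ, r]` exists only if $r$ passes $\sigma$ and is new at depth $|\sigma|+K$.

**INV2.** For each completed update, both of its `EDGE` entries are present at every cached depth.

**INV3.** Suppose a completed update $r$ passes a prefix $\sigma$ of cached depth below $H$, and is not a repeat there. Then either `DEFERRED[σ, r]` exists, or `record` has been called for $r$ at every depth of that layer.

**INV4.** Every subtrie of a completed version at a cached depth has a descriptor or, at depth $H$, a stored list.

**Theorem B.2 (Safety).** *The state is always valid, and update $t$ returns $N(t,\varepsilon)=\min\{r:S_r=S_t\}$.*

The proof is by induction over the execution. In the following lemmas, $t$ is the current update, the state has been valid so far, and all names computed so far are correct.

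**Lemma B.3 (Path Names).** *For a name $a<t$ at $\sigma$, the call `path(σ, a, c)` returns $N(a,\sigma y)$ for every $y$ near $c$. Moreover, `expand` preserves validity.*

*Proof.* The descriptor exists by INV4. For $|y|=K$, the claim is the definition of `child`.

Let $|y|<K$. The history of $a$ leads from the empty subtrie to $S_a|\sigma$. Each update $s$ in it toggles $x_s$ and produces $S_s|\sigma$. If no digit in the history begins with $y$, then $S_a|\sigma y$ is empty and has name $0$.

Otherwise, `path` finds the last update $s$ in the history that passes $\sigma y$. Hence $S_a|\sigma y=S_s|\sigma y$. If the `NAME` entry of $s$ exists, it is correct by INV1. Suppose it does not. Since $s$ is new at $\sigma$, INV3 shows that $s$ is deferred. Then $s$ is new throughout the layer, and $N(s,\sigma y)=s$.

Now consider `expand(σ, r)` for a deferred $r$. Its call to `path` returns the names before update $r$. That update leaves the siblings unchanged, and gives the name $r$ to every subtrie on its path in the layer and at depth $|\sigma|+K$. All recorded entries are therefore correct. The deferred entry is removed only after they have been written. ∎

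**Lemma B.4 (Cached Repeats).** *The first test in `toggle(σ, a)` succeeds exactly when $t$ is a repeat at $\sigma$. Consequently, `climb` is called exactly for the layers that $t$ climbs.*

*Proof.* A repeat finds the entry by INV2. Conversely, update $t$ has written no entry at $\sigma$ before this test. An entry found therefore belongs to an earlier update with key $x_t$ and with $S_{p(t)}|\sigma$ as one of its subtries. Its other subtrie is then $S_t|\sigma$.

The descent thus continues past exactly those cached depths where $t$ is not a repeat. The test `b' == t` holds exactly when $t$ is new at the next cached depth. ∎

**Lemma B.5 (Node Presence).** *Suppose `climb` reaches line (2) at $\tau$. After that line, `NODE` has the entry $(\tau,\mathit{pair})$ exactly when $t$ is not new at $\tau$.*

*Proof.* Every existing entry at $\tau$ describes a subtrie of an earlier version. So there is no matching entry if $t$ is new.

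Otherwise let $r=N(t,\tau)<t$. The empty case was handled before line (2), so $r>0$. Update $r$ is new at $\tau$, and hence at $\sigma$. By INV3, either it has recorded the entry or it is deferred.

If $r$ is deferred, it is also new at depth $|\tau|+1$. One half of $S_r|\tau=S_t|\tau$ then has name $r$, and the other has name at most $r$. Thus $r$ is the larger member of `pair`, and line (2) expands it. ∎

**Lemma B.6 (Edge Presence).** *Suppose $t$ climbs the layer at $\sigma$ and is a repeat at $\tau=\sigma c[1..e]$. After line (1), `EDGE` has the entry $(\tau,N(p(t),\tau),x_t)$.*

*Proof.* Let $r<t$ be the earliest update with the same key and the same two subtries at $\tau$. It is not a repeat at $\tau$, and hence not at $\sigma$. By INV3, either it has recorded the entry or it is deferred.

Suppose it is deferred. It is then new at $\sigma c$, so its two subtries there have the names $r$ and $N(p(r),\sigma c)<r$. Updates $r$ and $t$ have the same two subtries at $\tau$, and so also at $\sigma c$. These two names are therefore `a[K]` and `b'` in some order, and line (1) expands $r$. ∎

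*Proof of Theorem B.2.* The initial state is valid. Each call `toggle(σ, a)` receives $a=N(p(t),\sigma)$, by the meaning of `child`. We show, starting from the deepest call, that it returns $N(t,\sigma)$.

An `EDGE` hit is correct by INV1, and `leaf` is correct by INV4. If the recursive call returns $t$, the update is new at all smaller depths. Both the returned value and the deferred entry are then correct.

In `climb`, Lemma B.3 supplies the old names on the path and the names of the siblings. Assume that `b[e+1]` is correct. The first branch is correct because newness passes to smaller depths. The second is correct by INV1. The third handles the empty subtrie, and the fourth is correct by Lemma B.5. Thus `b[e]` and the recorded entries are correct. A new descriptor is correct because the update changes only the child with digit $c$. This preserves INV1.

It remains to check INV2–INV4 for $t$. At a cached depth where $t$ is a repeat, its `EDGE` entries and its subtrie already exist. At every other cached depth, `toggle` writes both `EDGE` entries and, below depth $H$, either defers or records the layer. If $t$ is new there, the call also creates the descriptor or the leaf list. ∎

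## C Offline Sequences

When all updates are known, we can guess the equalities with fingerprints and then check them exactly. By Corollary A.3, the check reduces to instances of total size $O(m)$ whose sets are much smaller. This reduction can be applied recursively.

Fix $L=2^{\lceil\sqrt{\log\log n}\,\rceil+1}\ge4$ for the whole recursion. Consider an instance with $m$ updates whose sets have at most $2^\ell$ keys. If $\ell<3L$, use ordinary hash-consing on a trie of depth $\ell$, at expected cost $O(L)$ per update. Otherwise, set $K=\lceil\ell/L\rceil$ and $H=KL$, and make independent *attempts* until one succeeds.

An attempt draws fresh hash codes. It also gives every key an independent uniform string of $\lceil\log(8m^2(L+1))\rceil$ bits. The *fingerprint* of a subtrie is the exclusive or of the strings of its keys. A *collision at $\sigma$* is a pair of different subtries at $\sigma$ with equal fingerprints. There are at most $2m^2$ pairs per cached depth, so with probability at least $1/2$ there is no collision at any cached depth.

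A depth-first traversal of the version tree computes each update's two fingerprints at all cached depths in $O(Lm)$ expected time. The same traversal lists the leaf subtries, which have constant expected size. Comparing each leaf subtrie with the first one of the same prefix and fingerprint detects collisions at depth $H$.

We check the remaining cached depths from larger to smaller, and abandon the attempt at the first collision. If there is none, the fingerprints at depth $0$ determine the names.

**Definition C.1 (Fingerprint Graph).** Let $\sigma$ be a prefix of cached depth below $H$ that some update passes, and suppose there is no collision at any $\sigma c$. The vertices of $G_\sigma$ are the fingerprints of the subtries at $\sigma$. Each update passing $\sigma$ gives an edge between its two fingerprints. Among updates with the same key and the same unordered endpoints, only the earliest is kept.

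A *symbol* is a pair consisting of a digit $c$ and a subtrie at $\sigma c$. An edge with digit $c$ *carries* the two symbols given by its update's two subtries at $\sigma c$.

The graph $G_\sigma$ is connected. Symbols can be compared through their fingerprints, which have already been checked.

**Lemma C.2 (Parity).** *There is no collision at $\sigma$ if and only if every cycle of $G_\sigma$ carries every symbol an even number of times.*

*Proof.* A subtrie $P$ at $\sigma$ determines, and is determined by, the set $Y(P)$ of its $2^K$ symbols. An update changes this set in exactly its two symbols.

If there is no collision, the vertices are subtries. Following a cycle returns to the same symbol set, which gives the parity condition.

Conversely, assume the parity condition. Define $\Phi(v)$ by starting from $Y(\emptyset)$ and toggling the symbols carried along a path from the fingerprint of $\emptyset$ to $v$. The result does not depend on the path. We show by induction on $t$ that $\Phi$ maps the fingerprint of $S_t|\sigma$ to $Y(S_t|\sigma)$. This excludes collisions.

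The claim holds for $t=0$. If $t$ does not pass $\sigma$, or if its edge was kept, the claim follows from the claim for $p(t)$.

Otherwise, the edge of $t$ was dropped in favor of an earlier update $r$. Then $S_{p(t)}|\sigma$ has the fingerprint of one of the two subtries of $r$. By induction, it equals that subtrie. Since $x_t=x_r$, the subtrie $S_t|\sigma$ equals the other one, for which the claim already holds. ∎

**Lemma C.3 (Reduction).** *Suppose $g$ updates climb the layer at $\sigma$. The parity condition can be decided in expected time linear in the size of $G_\sigma$, plus the time for one offline instance with at most $6g$ updates and sets of size at most $2^{K+2}$.*

*Proof.* Reject if there is a loop. Delete the bridges, which lie on no cycle. The *degree* of a symbol is the number of remaining edges that carry it. Symbols of degree $0$ need no check. A symbol of degree $1$ violates the condition, because its edge lies on a cycle.

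A symbol of degree $2$ satisfies the condition exactly when every cycle contains both of its edges or neither. This relation between edges is called cycle equivalence. In a bridgeless undirected multigraph, its classes can be computed deterministically in linear time [16].

Call the symbols of degree at least $3$ *heavy*. Choose a rooted spanning tree in each remaining component, and assign the empty set to every root. Obtain a set for each other vertex by toggling the heavy symbols along the tree. For each non-tree edge, obtain one further set by toggling its heavy symbols in the set of one endpoint.

The fundamental cycles span the cycle space. Hence the heavy symbols satisfy the condition exactly when each further set equals the set of the edge's other endpoint. These sets form one offline instance, whose number of updates is the total degree of the heavy symbols.

If there is no collision, the set of a vertex $P$ is contained in $Y(P)\triangle Y(R)$, where $R$ is its root. All sets, including those between the two toggles of an edge, then have size at most $2^{K+1}+1\le2^{K+2}$. We compute the sizes by a traversal, and reject before recursing if this bound fails.

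To bound the number of updates, form a multigraph on the symbols of positive degree, in which each remaining edge joins its two symbols. Let it have $v$ vertices and $e$ edges. All its degrees are at least $2$, so
$$\sum_{y\text{ heavy}}\deg y\ \le\ 3\sum_y(\deg y-2)\ =\ 6(e-v).$$
The edges of updates that are new at depth $|\sigma|+K$ form a forest in this multigraph, because each has an endpoint that no earlier edge has. There are at most $v$ of them.

Every other edge belongs to an update that is not new at that depth. Since its edge was kept, the update is also not a repeat at $\sigma$. It therefore climbs the layer, and $e-v\le g$. ∎

*Proof of Theorem 2.* By Lemmas C.2 and C.3, an attempt succeeds exactly when there is no collision. The output is therefore always correct.

Let $T(\ell)$ bound the expected time per update for sets of at most $2^\ell$ keys. The graphs of one attempt have total size $O(Lm)$. By Lemma C.3 and Corollary A.3, its recursive instances have fewer than $21m$ updates in expectation. Attempts are independent and succeed with probability at least $1/2$. Thus, for $\ell\ge3L$,
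$$T(\ell)\le O(L)+42\,T(\lceil\ell/L\rceil+2),\qquad \lceil\ell/L\rceil+2\le 2\ell/L.$$

Starting from $\ell=\lceil\log n\rceil$, the recursion has depth $O(\sqrt{\log\log n})$. A recursive instance has at most twice as many updates as its parent, so all indices and fingerprints fit in $O(1)$ words. Hence
$$T(\lceil\log n\rceil)=O(L)\cdot42^{O(\sqrt{\log\log n})}=2^{O(\sqrt{\log\log n})}.\qquad∎$$

## References

[1] A. Prokopec. Analysis of concurrent lock-free hash tries with constant-time operations. arXiv, December 2017.

[2] M. N. Wegman and J. L. Carter. New hash functions and their use in authentication and set equality. *J. Comput. Syst. Sci.* 22, 1981.

[3] W. Pugh and T. Teitelbaum. Incremental computation via function caching. *POPL*, 1989.

[4] R. Sundar and R. E. Tarjan. Unique binary-search-tree representations and equality testing of sets and sequences. *SIAM J. Comput.* 23, 1994.

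[5] D. M. Yellin. Representing sets with constant time equality testing. *J. Algorithms* 13, 1992.

[6] K. Mehlhorn, R. Sundar and C. Uhrig. Maintaining dynamic sequences under equality tests in polylogarithmic time. *Algorithmica* 17, 1997.

[7] T.-W. Lam and K.-H. Lee. An improved scheme for set equality testing and updating. *Theor. Comput. Sci.* 201, 1998.

[8] P. Gawrychowski, A. Karczmarz, T. Kociumaka, J. Łącki and P. Sankowski. Optimal dynamic strings. *SODA*, 2018.

[9] K. S. Brace, R. L. Rudell and R. E. Bryant. Efficient implementation of a BDD package. *DAC*, 1990.

[10] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 1995.

[11] L. Russo. On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete* 56, 1981.

[12] L. Arge. The buffer tree: a technique for designing batched external data structures. *Algorithmica* 37, 2003.

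[13] T. M. Chan and M. Pătraşcu. Counting inversions, offline orthogonal range counting, and related problems. *SODA*, 2010.

[14] C. Okasaki. *Purely Functional Data Structures.* Cambridge University Press, 1998.

[15] P. F. Dietz. Fully persistent arrays. *WADS*, 1989.

[16] R. Johnson, D. Pearson and K. Pingali. The program structure tree: computing control regions in linear time. *PLDI*, 1994.
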